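\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\bop{\noindent {\bf Proof.}$\;$ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\conv{{\rm conv}}
\def\spn{{\rm span}}
\def\dist{{\rm dist}}
\def\sgn{{\rm sgn}}
\def\bR{{\mathbb R}}
\def\bT{{\mathbb T}}
\def\bZ{{\mathbb Z}}
\def\bE{{\mathbb E}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}

\begin{document}
\title{Activation-independent quadrature for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral formula $\int w(e,b)\,\sigma(e\cdot x+b)\,d\mu(e,b)$ in $d\ge2$ variables, with bounded weight $w$, is replaced by a network with $n$ units whose parameters are all chosen before the activation $\sigma$ is known. The best worst-case $L^q$-error over a Besov ball of activations is determined up to logarithms, and one rule attains it for all the balls and all $q$ at once. When smoothness is measured in $L^2$, not knowing the activation leaves the exponent unchanged if and only if $q\le 2d$. For activations that are merely in $L^2$, the least error is asymptotic to $n^{-1/2}$ times the largest Bochner norm of the integrand.
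\end{abstract}

\section{Introduction}

A perceptron network with a continuum of hidden units computes a function
$$T_w\sigma(x)=\int_Y w(e,b)\,\sigma(e\cdot x+b)\,d\mu(e,b),\qquad x\in\Omega\subset\bR^d,$$
where $w$ is a weight and $\sigma$ is an activation. Replacing $w\,d\mu$ by a measure $\nu$ with $n$ atoms gives a network $T_\nu\sigma$ with $n$ units. Ordinarily $\sigma$ comes first and $\nu$ is fitted to it. Here we reverse the order and ask: {\it how small can the error be if $\nu$ must be chosen before the activation is revealed?}

The question combines two suggestions of Kainen and Vogt \cite{kv}, who treat such formulas as Bochner integrals and bound their variational norms by $\|w\|_1$. One suggestion is to consider many types of hidden unit together \cite[section 8]{kv}. The other is to let the integrand take values in a space of operators \cite[section 11]{kv}. The formula above is linear in $\sigma$, so a unit of unspecified type is the operator $\Phi(e,b):\sigma\mapsto\sigma(e\cdot x+b)$. A rule that serves all types is an $n$-term approximation of $T_w$ in operator norm.

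The usual tools do not give such approximations. Maurey's sampling argument needs a geometric condition, Rademacher type greater than one, that spaces of operators generally lack. Moreover, as operators on $L^q$ the $\Phi(e,b)$ are uniformly separated, so $T_w$ is not even a Bochner integral.

Our main result, Theorem \ref{th:main}, answers the question for bounded weights. Let $\sigma$ range over the unit ball of the Besov space $B^s_{p,\infty}$ and measure the error in $L^q$, where $1\le p,q\le\infty$ and $s>(1/p-1/q)_+$. Up to logarithms, the best worst-case error is $n^{-\alpha}$, where
\begin{equation}
\kappa=\max\Big\{0,\ \frac1p-\frac12,\ \frac12-\frac dq\Big\},\qquad
\alpha=\frac12+\min\Big\{s-\kappa,\ \frac{s-\kappa}{d}\Big\}.
\label{eq:alpha}
\end{equation}
A single rule achieves this for every $s$, $p$ and $q$. For $p=2$ and $s>1/2$, advance knowledge of $\sigma$ improves the exponent precisely when $q>2d$.

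Two further results assume no smoothness. Theorem \ref{th:jackson} gives one rule whose $L^2$-error is at most $Cn^{-1/2}\omega_r(\sigma,n^{-1/d})_2$ for every $\sigma\in L^2$, with no logarithm. Theorem \ref{th:op} shows that the variational bound of \cite{kv} holds for operators on $L^q$, as an equality, if $1<q<\infty$, and fails at both endpoints. For $q=2$ it also gives the exact asymptotic error for each bounded weight:
$$\lim_{n\to\infty}\sqrt n\ \inf_\nu\ \sup_{\|\sigma\|_2\le1}\|T_w\sigma-T_\nu\sigma\|_2
=\sup_{\|\sigma\|_2\le1}\int_Y\|w(y)\Phi(y)\sigma\|_2\,d\mu(y).$$

For a fixed activation, the rate $n^{-1/2}$ is due to Maurey, Jones and Barron \cite{pi,jo,ba}, and was improved by Makovoz \cite{mak}. The closest general result is that of Siegel and Xu \cite{sx}, who obtain $n^{-1/2-s/d}$ for a dictionary parametrized with smoothness $s$ in a space of type 2. Siegel \cite{si} treats powers of the rectifier in sup-norm. These theorems allow any finite measure as the weight, but their rules depend on the activation. Liu, Mao and Xu \cite{lmx} fix the nodes in advance and fit the coefficients for a given power of the rectifier. Ma, Yang and Yang \cite{myy} learn the activation after the nodes are sampled; their approximation bound, of order $n^{-1/2}$, concerns one target at a time. Estimates of max-sliced Wasserstein distances \cite{bo} are uniform over Lipschitz activations, at the Monte Carlo rate $n^{-1/2}$. A relative of our problem for translations on compact groups appears in \cite{clr}.

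Several of our devices are borrowed. Random rules that are locally exact on polynomials go back to Haber \cite{ha}, and local polynomial approximation is combined with sampling in \cite{sx}. Iterating an inequality for sums of random matrices is an idea found in Haagerup and Pisier \cite{hp}. Sign counting gives lower bounds for ridge functions in Maiorov \cite{mai}. The step that produces the threshold $2d$ is to view the $d$-th power of the error as an operator acting on $\sigma\otimes\cdots\otimes\sigma$. That operator is built from invertible affine changes of variable in $\bR^d$, so it can be estimated in Hilbert space.

The paper is arranged as follows. Section 2 introduces the operators, and section 3 constructs random rules. Section 4 bounds their error on trigonometric polynomials, and section 5 prepares the lower bounds. The Main Theorem is in section 6 and the Jackson inequality in section 7. Section 8 treats activations with no smoothness, and section 9 lists what is left open. Two appendices collect the background and the quoted theorems.

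\section{Hidden units as operators}

Throughout, $d\ge2$ and $\Omega$ is the open unit ball of $\bR^d$ with normalized Lebesgue measure $\rho$. The parameter space is $Y=S^{d-1}\times[-1,1]$ with its uniform probability measure $\mu$. We write $de$ for the uniform probability measure on $S^{d-1}$. Activations are real functions on $I=[-2,2]$, which carries Lebesgue measure. The letters $c,C$ denote positive constants which, unless stated otherwise, depend only on $d$ and on $s,p,q$ when these are present.

For $y=(e,b)\in Y$ put
$$\ell_y(x)=e\cdot x+b,\qquad \Phi(y)\sigma=\sigma\circ\ell_y .$$
Under $\rho$, the function $\ell_y$ has density $\varpi(t-b)$, where $\varpi(t)=c(1-t^2)_+^{(d-1)/2}$. So the set $G=\Phi(Y)$ is bounded in the Banach space $\cX_q$ of bounded operators from $L^q(I)$ to $L^q(\Omega,\rho)$, for $1\le q\le\infty$. When $q=2$, the operator $\Phi(y)^*\Phi(y)$ is multiplication by $\varpi(\cdot-b)$.

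For a finite signed measure $\nu$ on $Y$, of total variation $\|\nu\|$, let $T_\nu\sigma(x)=\int_Y\sigma(\ell_y(x))\,d\nu(y)$. Minkowski's inequality, and integration in $b$, give
\begin{equation}
\|T_\nu\sigma\|_q\le C\|\nu\|\,\|\sigma\|_q,\qquad \|T_\mu\sigma\|_\infty\le\|\sigma\|_1 .
\label{eq:basic}
\end{equation}
We write $T_w$ for $T_{w\mu}$. If $w$ is extended by zero, $T_w$ is the integral operator with kernel
$$K_w(x,t)=\tfrac12\int_{S^{d-1}}w(e,t-e\cdot x)\,de .$$

A {\it rule} is a measure $\sum_i c_i\delta_{y_i}$ with finitely many nodes $y_i\in Y$ and real coefficients. Let $\cR_n$ be the set of rules with at most $n$ nodes, so that $\spn_nG=\{T_\nu:\nu\in\cR_n\}$. As in \cite{kv}, the {\it $G$-variation} $\|\cdot\|_{G,\cX_q}$ is the Minkowski functional of the closure of $\conv(\pm G)$ in $\cX_q$. The Schatten class of exponent $a$ is denoted by $\cS_a$.

\begin{lemma}
Let $1\le k\le d$ and $y_i=(e_i,b_i)\in Y$ for $1\le i\le k$. Let $\delta_i$ be the distance from $e_i$ to the span of $e_1,\ldots,e_{i-1}$.

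(i) If no $\delta_i$ is zero, then $(\ell_{y_1},\ldots,\ell_{y_k})$ has a density under $\rho$ bounded by $C/(\delta_1\cdots\delta_k)$.

(ii) For fixed $y_1,\ldots,y_{i-1}$, we have $\mu\{y_i:\delta_i\le t\}\le Ct$.

(iii) For $q=2$, the function $(y,y')\mapsto\Phi(y)^*\Phi(y')$ is in $L^2(\mu\times\mu;\cS_4)$.
\label{lm:angle}
\end{lemma}

\bop (i) Orthonormalize $e_1,\ldots,e_k$. The resulting $k$ coordinates of $x$ have a bounded joint density. The numbers $e_i\cdot x$ are obtained from them by a triangular matrix with diagonal $\delta_1,\ldots,\delta_k$.

(ii) Since $i\le d$, some unit vector $u$ is orthogonal to $e_1,\ldots,e_{i-1}$, and $\delta_i\ge|e_i\cdot u|$.

(iii) The kernel of $H=\Phi(y_1)^*\Phi(y_2)$ is the joint density of $\ell_{y_1}$ and $\ell_{y_2}$. It has integral one, so $\|H\|_{\cS_2}^2\le C/\delta_2$ by (i). Hence
$$\|H\|_{\cS_4}^2\le\|H\|\,\|H\|_{\cS_2}\le C\delta_2^{-1/2},$$
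which is integrable by (ii). The matrix entries of $H$ in an orthonormal basis are measurable, and its finite sections converge in $\cS_4$. So $H$ is strongly measurable. \eop

\begin{lemma}
Let $w\in L^1(\mu)$, $\sup_n\|\nu_n\|<\infty$, and $T_{\nu_n}\to T_w$ in $\cX_q$. Then for every continuous $f\ge0$ on $Y$,
$$\liminf_{n}\int f\,d|\nu_n|\ge\int f|w|\,d\mu .$$
\label{lm:unique}
\end{lemma}

\bop Let $\nu$ be a weak$^*$ cluster point of $(\nu_n)$. Taking $\sigma(t)=t^k$ shows that $\int(e\cdot x+b)^k\,d(\nu-w\mu)=0$ for all $x\in\Omega$ and $k\ge0$. Comparing coefficients in $x$, we see that all moments of $\nu-w\mu$ vanish, so $\nu=w\mu$. Thus $f\nu_n\to fw\mu$ weak$^*$, and total variation is weak$^*$ lower semicontinuous. \eop

\section{Random quadrature rules}

We need an inequality for sums of random operators and a way to sample without disturbing low-order moments.

\begin{lemma}
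Let $2\le a<\infty$ and let $\xi_1,\ldots,\xi_N$ be independent. For each ${\bf j}=(j_1<\cdots<j_k)$, let $M_{\bf j}$ be a square-integrable $\cS_a$-valued function of $\xi_{j_1},\ldots,\xi_{j_k}$ with mean zero in each variable separately. Then
$$\bE\Big\|\sum_{\bf j}M_{\bf j}\Big\|_{\cS_a}^2\le(2a)^k\sum_{\bf j}\bE\|M_{\bf j}\|_{\cS_a}^2 .$$
\label{lm:chaos}
\end{lemma}

\bop All norms here are in $\cS_a$. If $\bE(B\,|\,A)=0$, then $\bE\|A-B\|^2\ge\bE\|A\|^2$ by Jensen's inequality. Theorem \ref{th:bcl} therefore gives
$$\bE\|A+B\|^2\le\bE\|A\|^2+2a\,\bE\|B\|^2 .$$
The sums $D_j=\sum_{{\bf j}:\,j_k=j}M_{\bf j}$ are martingale differences, so $\bE\|\sum_jD_j\|^2\le2a\sum_j\bE\|D_j\|^2$. Once $\xi_j$ is fixed, $D_j$ is a sum of the same kind with $k-1$ in place of $k$. Induction finishes the proof. \eop

\begin{lemma}
Let $\theta$ be a finite positive measure on a compact set $F\subseteq Y$, and let $r\ge1$ be an integer. There is a random positive measure $\xi$ on $F$, supported on at most $r^{d+1}$ points, such that $\bE\xi=\theta$ and $\xi-\theta$ annihilates every polynomial in $(e,b)$ of degree less than $r$.
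\label{lm:choquet}
\end{lemma}

\bop These polynomials form a space of dimension $D\le r^{d+1}$. The positive measures on $F$ that agree with $\theta$ on this space form a convex set which is weak$^*$ compact and metrizable. Suppose a member gives positive mass to $D+1$ disjoint sets. A nontrivial combination of its restrictions to these sets annihilates the polynomials. A small multiple of that combination can be added or subtracted, so the member is not extreme. Hence extreme points are supported on at most $D$ points, and Theorem \ref{th:choquet} supplies the law of $\xi$. \eop

For $0<h\le1$, the Voronoi cells of a maximal $h$-separated subset of $Y$ give a Borel partition $\{Y_j\}$ with
$${\rm diam}\,Y_j\le2h,\qquad ch^d\le\mu(Y_j)\le Ch^d .$$
We call this an {\it $h$-partition}. For each $x\in\Omega$, the function $y\mapsto\ell_y(x)$ varies by at most $3h$ on the closure of a cell.

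Now let $0\le w\le1$. Apply Lemma \ref{lm:choquet} to each $w\mu|_{Y_j}$, on the closure of $Y_j$, to get independent random measures $\xi_j$. The {\it random rule with parameters $h,r$} is $\nu=\sum_j\xi_j$. With $m=h^{-d}$, it has at most $Cr^{d+1}m$ nodes, and $\|\nu\|=\|w\|_1$. Put
$$\eta_j=\xi_j-w\mu|_{Y_j},\qquad\theta_j=\xi_j+w\mu|_{Y_j},\qquad\Delta=T_\nu-T_w=\sum_jT_{\eta_j}.$$
Then
\begin{equation}
\bE\eta_j=0,\qquad|\eta_j|\le\theta_j,\qquad\|\theta_j\|\le C/m,\qquad\sum_j\bE\theta_j\le2\mu .
\label{eq:rule}
\end{equation}
The measure $\theta=\sum_j\theta_j$ has mass at most $2$, and $T_\theta=\Delta+2T_w$.

\section{Band-limited activations}

We keep the random rule just defined. Let $\cT_\lambda$ be the space of real trigonometric polynomials of degree at most $\lambda$, with norms taken over $\bT=[-\pi,\pi]\supset I$. Put $\Lambda=\log(4m\lambda)$. In this section, $A\lessapprox B$ means $A\le C\Lambda^CB$ with $C$ depending only on $d$.

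\begin{lemma}
Let $\sigma\in\cT_\lambda$. Then

(i) $\|\Delta\sigma\|_\infty\le2(3h\lambda)^r\|\sigma\|_\infty/r!$ for every realization of the rule;

(ii) $\bE\sup_{t\in\bT}\|\Delta(\sigma(\cdot-t))\|_\infty\lessapprox m^{-1/2}\|\sigma\|_2+m^{-1}\|\sigma\|_\infty$.
\label{lm:fixed}
\end{lemma}

\bop (i) Fix $x$ and $y'\in Y_j$. The Taylor polynomial of $\sigma$ of degree $r-1$ at $\ell_{y'}(x)$, composed with $y\mapsto\ell_y(x)$, is annihilated by $\eta_j$. Bound the remainder using $\|\sigma^{(r)}\|_\infty\le\lambda^r\|\sigma\|_\infty$, and sum over $j$.

(ii) For fixed $(x,t)$, the variables $\int\sigma(\ell_y(x)-t)\,d\eta_j(y)$ are independent, have mean zero, and are bounded by $C\|\sigma\|_\infty/m$. By Cauchy--Schwarz, (\ref{eq:rule}) and (\ref{eq:basic}), their variances add up to at most $C\|\sigma\|_2^2/m$. Their sum is $C\lambda\|\sigma\|_\infty$-Lipschitz in $(x,t)$. Apply Theorem \ref{th:conc}(i) on an $(m\lambda)^{-1}$-net of $\Omega\times\bT$ with at most $C(m\lambda)^{d+1}$ points. \eop

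For $1\le k\le d$, regard $\cT_\lambda^{\otimes k}$ as a subspace of $L^2(\bT^k)$. Define $M^{(k)}_\lambda:\cT_\lambda^{\otimes k}\to L^2(\Omega,\rho)$ as the sum, over ${\bf j}=(j_1<\cdots<j_k)$, of the operators
$$M_{\bf j}F(x)=\int F\big(\ell_{y_1}(x),\ldots,\ell_{y_k}(x)\big)\,d\eta_{j_1}(y_1)\cdots d\eta_{j_k}(y_k).$$

\begin{lemma}
For $1\le k\le d$, we have $\bE\|M^{(k)}_\lambda\|\lessapprox m^{-k/2}$.
\label{lm:tensor}
\end{lemma}

\bop Put $J(y_1,\ldots,y_k)=\prod_i\min\{1/\delta_i,\lambda^k\}$; each factor is at least one. By Lemma \ref{lm:angle}(i) and the inequality $\|F\|_\infty^2\le C\lambda^k\|F\|_2^2$,
$$\|F(\ell_{y_1},\ldots,\ell_{y_k})\|_2^2\le CJ\,\|F\|_2^2 .$$
Integrating in the order $y_k,\ldots,y_1$ and using Lemma \ref{lm:angle}(ii) gives $\int J\,d\mu^k\le C\Lambda^k$. By the inequalities of Minkowski and Cauchy--Schwarz,
$$\|M_{\bf j}\|^2\le Cm^{-k}\int J\,d\theta_{j_1}\cdots d\theta_{j_k}.$$
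Independence and (\ref{eq:rule}) now yield $\sum_{\bf j}\bE\|M_{\bf j}\|^2\le Cm^{-k}\Lambda^k$.

All these operators have rank at most $(2\lambda+1)^k$. So for $a=2\Lambda$, their $\cS_a$-norms and operator norms agree up to a constant factor. Each $M_{\bf j}$ has mean zero in each of $\xi_{j_1},\ldots,\xi_{j_k}$, and Lemma \ref{lm:chaos} applies. \eop

Let $N_\lambda(p,q)=\sup\{\|\Delta\sigma\|_q:\sigma\in\cT_\lambda,\ \|\sigma\|_p\le1\}$, and let $\kappa=\kappa(p,q)$ be as in (\ref{eq:alpha}).

\begin{proposition}
There is a realization of the rule such that, for all $\lambda=1,2,4,\ldots$ and all $p,q\in[1,\infty]$,
\begin{equation}
N_\lambda(p,q)\lessapprox m^{-1/2}\,U^{\kappa}\,R^{(1/p-1/q)_+},
\label{eq:band}
\end{equation}
where $U=\min\{\lambda,m\}$ and $R=\max\{1,\lambda/m\}$.
\label{pr:band}
\end{proposition}

\bop Let $v_\lambda$ be the de la Vall\'ee Poussin kernel (Appendix I). Every $\sigma\in\cT_\lambda$ equals $\int_\bT\sigma(t)v_\lambda(\cdot-t)\,dt$. So Lemma \ref{lm:fixed}(ii), applied to $v_\lambda$, gives
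$$\bE N_\lambda(1,\infty)\lessapprox(\lambda/m)^{1/2}+\lambda/m .$$
For $\lambda=2^i$, apply Markov's inequality to $N_\lambda(1,\infty)$, $\|M_\lambda^{(1)}\|$ and $\|M_\lambda^{(d)}\|$, at $10(i+1)^2$ times the bounds on their means. The exceptional probabilities add up to less than one. Hence some realization satisfies, for all dyadic $\lambda$,
\begin{equation}
N_\lambda(1,\infty)\lessapprox m^{-1/2}U^{1/2}R,\quad
\|M_\lambda^{(1)}\|\lessapprox m^{-1/2},\quad
\|M_\lambda^{(d)}\|\lessapprox m^{-d/2}.
\label{eq:good}
\end{equation}
The first two bounds are (\ref{eq:band}) for $(p,q)=(1,\infty)$ and $(2,2)$. The cases $(1,1)$ and $(\infty,\infty)$ follow from the first bound when $\lambda\le m$, and from (\ref{eq:basic}) when $\lambda>m$.

Next take $q=2d$. For $\sigma\in\cT_\lambda$ and $x\in\Omega$, put
$$z_j=T_{\eta_j}\sigma(x),\qquad\pi_k=\sum_jz_j^k,\qquad Z=\sum_{j_1<\cdots<j_d}z_{j_1}\cdots z_{j_d}.$$
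Then $\pi_1=\Delta\sigma(x)$ and $Z=M_\lambda^{(d)}(\sigma^{\otimes d})(x)$. By Newton's identities, $\pi_1^d-d!\,Z$ is a fixed linear combination of products $\pi_1^i\pi_{k_1}\cdots\pi_{k_l}$ with $i\le d-2$, each $k_u\ge2$, and $i+k_1+\cdots+k_l=d$. Since $|\pi_k|\le\pi_2^{k/2}$ for $k\ge2$,
$$|\pi_1|^d\le d!\,|Z|+C\sum_{i=0}^{d-2}|\pi_1|^i\pi_2^{(d-i)/2}.$$
Young's inequality absorbs the powers of $|\pi_1|$ on the right, leaving $|\pi_1|\le C(|Z|^{1/d}+\pi_2^{1/2})$. By Cauchy--Schwarz and (\ref{eq:rule}), $\pi_2\le Cm^{-1}T_\theta(\sigma^2)(x)$. Taking $L^{2d}$-norms and using (\ref{eq:good}), we get
\begin{equation}
\|\Delta\sigma\|_{2d}\lessapprox m^{-1/2}\big(\|\sigma\|_2+\|T_\theta(\sigma^2)\|_d^{1/2}\big).
\label{eq:crit}
\end{equation}
By (\ref{eq:basic}), $\|T_\theta(\sigma^2)\|_d\le C\|\sigma\|_{2d}^2$, which settles the case $(2d,2d)$. We also have $\|T_\theta(\sigma^2)\|_1\le C\|\sigma\|_2^2$ and, since $T_\theta=\Delta+2T_w$,
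$$\|T_\theta(\sigma^2)\|_\infty\le\big(N_{2\lambda}(1,\infty)+2\big)\|\sigma\|_2^2\lessapprox R\,\|\sigma\|_2^2 .$$
Thus $\|T_\theta(\sigma^2)\|_d\lessapprox R^{1-1/d}\|\sigma\|_2^2$, and (\ref{eq:crit}) settles the case $(2,2d)$.

In the coordinates $(1/p,1/q)$, the region $p\le q$ is the union of three convex polygons, on each of which $\kappa$ is affine:
$$\begin{array}{ll}
\kappa=0:&(\frac1{2d},\frac1{2d}),\ (\frac12,\frac1{2d}),\ (\frac12,\frac12);\\[3pt]
\kappa=\frac1p-\frac12:&(\frac12,\frac12),\ (\frac12,\frac1{2d}),\ (1,0),\ (1,1);\\[3pt]
\kappa=\frac12-\frac dq:&(0,0),\ (1,0),\ (\frac12,\frac1{2d}),\ (\frac1{2d},\frac1{2d}).
\end{array}$$
The vertices listed are the six cases already proved. The operator $\sigma\mapsto\Delta(v_\lambda*\sigma)$ from $L^p(\bT)$ to $L^q(\Omega,\rho)$ has norm between $N_\lambda(p,q)$ and $CN_{2\lambda}(p,q)$. The Riesz--Thorin theorem, applied to it on each polygon, gives (\ref{eq:band}) for $p\le q$.

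If $p>q$, let $t$ be the point of $[q,p]$ nearest to $2$. Then $\kappa(t,t)=\kappa(p,q)$, and $N_\lambda(p,q)\le CN_\lambda(t,t)$ by H\"older's inequality. \eop

\section{Test matrices}

For lower bounds we examine the error operator at one scale $1/\lambda$. Write $\|\cdot\|_{s,p}$ for the norm of $B^s_{p,\infty}(I)$ (Appendix I). Let $k=\lfloor s\rfloor+1$ and $\phi_0(t)=(1-t^2)_+^{k+d+1}$. The function $\phi$ will be either $\phi_0$ or its derivative $\phi_0^{(d)}$.

The probability density $\psi(u)=c(1-|u|^2)_+^{(d-1)/2}$ on $\bR^d$ has one-dimensional marginal $\psi_1(t)=c'(1-t^2)_+^{d-1}$. Hence $g=\phi*\psi_1$ is a Lipschitz piecewise polynomial supported in $[-2,2]$. It is nonzero, since the Fourier transforms of its factors are nonzero entire functions. For $\lambda\ge16$ let
$$P=\{x\in(2/\lambda)\bZ^d:|x|\le1/4\},\qquad Q=\{t\in(2/\lambda)\bZ:|t|\le1/4\}.$$
Their cardinalities $|P|$ and $|Q|$ are comparable to $\lambda^d$ and $\lambda$. For a signed measure $\eta$ on $Y$, define a $P\times Q$ matrix by
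$$A^\eta_{x,t}=\int_Yg_{x,t}\,d\eta,\qquad g_{x,t}(y)=g\big(\lambda(\ell_y(x)-t)\big).$$
Each $g_{x,t}$ vanishes for $|b|\ge3/4$, so its integrals in $b$ may be taken over $\bR$.

\begin{lemma}
(i) If the entries in column $t$ of $A^\eta$ have mean absolute value at least $a$, then $\sigma=\phi(\lambda(\cdot-t))$ satisfies
$$\|T_\eta\sigma\|_q\ge c\,a\,\lambda^{1/p-s}\|\sigma\|_{s,p}.$$

(ii) If the entries of the whole matrix have mean absolute value at least $a$, then some $\sigma\ne0$ satisfies
$$\|T_\eta\sigma\|_q\ge c\,a\,\lambda^{1/2+\kappa-s}\|\sigma\|_{s,p}.$$
\label{lm:matrix}
\end{lemma}

\bop Write $A=A^\eta$. For $z\in\bR^Q$ let $\sigma_z=\sum_tz_t\phi(\lambda(\cdot-t))$. Then
$$(Az)_x=\int\psi(u)\,T_\eta\sigma_z(x+u/\lambda)\,du .$$
The balls $x+\Omega/\lambda$, $x\in P$, are disjoint and lie in $\Omega$. Together with (\ref{eq:bumps}), this gives
$$\|T_\eta\sigma_z\|_q\ge c\lambda^{-d/q}\|Az\|_q\ge c'\lambda^{-d}\|Az\|_1,\qquad
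\|\sigma_z\|_{s,p}\le C\lambda^{s-1/p}\|z\|_p .$$
A coordinate vector $z$ gives (i).

For (ii) we make three choices of $z$. Some column has mean absolute value at least $a$, which gives the factor $a\lambda^{1/p-s}$. For a vector $z$ of random signs, Khintchine's inequality gives
$$\bE\|Az\|_1\ge c\sum_x\Big(\sum_tA_{x,t}^2\Big)^{1/2}\ge c\,a\,|P|\,|Q|^{1/2},$$
and hence the factor $a\lambda^{1/2-s}$. Finally, let $z$ be the vector of signs of a row with largest $\ell^1$-norm. Then $\|Az\|_q\ge a|Q|$, which gives the factor $a\lambda^{1-d/q-s}$. The largest of the three factors is $a\lambda^{1/2+\kappa-s}$. \eop

\begin{lemma}
Let $n\ge3$ and let $K$ be a sufficiently large constant.

(i) Take $\phi=\phi_0$ and $\lambda=Kn$. For every $\nu\in\cR_n$, the entries of $A^{\mu-\nu}$ have mean absolute value at least $c/\lambda$.

(ii) Take $\phi=\phi_0^{(d)}$ and $\lambda=K(n\log n)^{1/d}$. There is a weight $w$ with values $\pm1$ such that, for every $\nu\in\cR_n$, each column of $A^{w\mu-\nu}$ has mean absolute value at least $c\lambda^{-(d+1)/2}$.
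\label{lm:hard}
\end{lemma}

\bop (i) Every entry of $A^\mu$ equals $(2\lambda)^{-1}\int g>0$. Each row of $A^\nu$ has at most $3n\le|Q|/2$ nonzero entries.

(ii) Fix $t\in Q$ and put $a=\lambda^{-(d+1)/2}$. We first show that the functions $g_{x,t}$, $x\in P$, are nearly orthogonal. The function $\gamma(u)=\int g(v)g(v+u)\,dv$ is supported in $[-4,4]$, and its moments of order less than $d$ vanish. Let $f$ be the density of one coordinate of $e$; it is smooth on $[-1/2,1/2]$. With $D=\lambda|x-x'|$,
$$\Big|\int g_{x,t}\,g_{x',t}\,d\mu\Big|=\frac1{2\lambda}\Big|\int\gamma(Du)f(u)\,du\Big|\le\frac C\lambda(1+D)^{-d-1}.$$
For $D\ge8$ this follows from the Taylor expansion of $f$ at $0$, and for $D<8$ it is immediate. The Gram matrix thus has absolute row sums at most $C/\lambda$. Consequently, for all $w\in L^2(\mu)$,
\begin{equation}
\sum_{x\in P}(A^{w\mu}_{x,t})^2\le C\lambda^{-1}\|w\|_2^2 .
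\label{eq:bessel}
\end{equation}

Take an $h$-partition with $h=c_0/\lambda$, where $c_0$ is so small that every $g_{x,t}$ varies by at most $\|g\|_\infty/4$ on each cell. Let $w=\epsilon_j$ on $Y_j$, with independent random signs $\epsilon_j$, and put $Z_x=A^{w\mu}_{x,t}$. The set where $|g_{x,t}|\ge\|g\|_\infty/2$ has measure at least $c/\lambda$. On each cell meeting this set, $|\int_{Y_j}g_{x,t}\,d\mu|\ge c\mu(Y_j)$. Therefore $\bE Z_x^2\ge ch^d/\lambda$, and $\bE|Z_x|\ge ca$ by Khintchine's inequality.

For $\tau\in\{-1,1\}^P$, consider
$$F_\tau(\epsilon)=\sum_{x\in P}\max\{0,-\tau_xZ_x\}.$$
This function of $\epsilon$ is convex, and by (\ref{eq:bessel}) its Lipschitz constant is at most $Ca|P|^{1/2}$. By symmetry its mean is $\frac12\sum_x\bE|Z_x|$, which is at least $2c_1a|P|$ for a constant $c_1>0$. Theorem \ref{th:conc}(ii) shows that $F_\tau\ge c_1a|P|$ outside an event of probability at most $C\exp(-c|P|)$.

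We next count the vectors $\tau=(\sgn A^\nu_{x,t})_{x\in P}$ with $\nu\in\cR_n$, where $\sgn\,0=1$. For a single node $y$, consider the affine functions $\lambda(\ell_y(x)-t)-u$ of $y$, with $x\in P$ and $u$ a knot of $g$. By Theorem \ref{th:warren}, they have at most $(C|P|)^{d+1}$ sign patterns. So the parameter space of the rules splits into at most $(C|P|)^{(d+1)n}$ pieces. On each piece, the entries $A^\nu_{x,t}$ are polynomials of bounded degree in the $(d+2)n$ parameters. A second use of Theorem \ref{th:warren} bounds the number of vectors $\tau$ by $(C|P|)^{(2d+3)n}$.

None of the constants so far depends on $K$, and $|P|$ is comparable to $K^dn\log n$. So for large $K$,
$$|Q|\,(C|P|)^{(2d+3)n}\,C\exp(-c|P|)<1 .$$
Hence some choice of signs gives $F_\tau\ge c_1a|P|$ for every $t$ and every $\tau$ that arises from a rule in column $t$. If $\tau$ arises from $\nu$, then $|Z_x-A^\nu_{x,t}|\ge\max\{0,-\tau_xZ_x\}$. Summing over $x$ completes the proof. \eop

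\section{Main theorem}

The two orders of choice lead to two worst-case errors:
\begin{eqnarray*}
E_n(s,p,q)&=&\sup_{|w|\le1}\ \inf_{\nu\in\cR_n}\ \sup_{\|\sigma\|_{s,p}\le1}\|T_w\sigma-T_\nu\sigma\|_q,\\
E_n^*(s,p,q)&=&\sup_{|w|\le1}\ \sup_{\|\sigma\|_{s,p}\le1}\ \inf_{\nu\in\cR_n}\|T_w\sigma-T_\nu\sigma\|_q .
\end{eqnarray*}
No bound on the coefficients of the rules is imposed in either infimum.

\begin{theorem}
Let $d\ge2$ and $n\ge3$. Call $(s,p,q)$ admissible if $1\le p,q\le\infty$ and $s>(1/p-1/q)_+$, and let $\alpha$ be given by (\ref{eq:alpha}).

(i) For each $w$ with $|w|\le1$ there is one rule $\nu\in\cR_n$, with $\|\nu\|\le\|w\|_1$, such that for all admissible $(s,p,q)$ and all $\sigma\in B^s_{p,\infty}(I)$,
$$\|T_w\sigma-T_\nu\sigma\|_q\le C\,n^{-\alpha}(\log n)^C\,\|\sigma\|_{s,p}.$$

(ii) For all admissible $(s,p,q)$,
$$c\,(n\log n)^{-\alpha}\le E_n(s,p,q)\le C\,n^{-\alpha}(\log n)^C .$$

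(iii) For $s>1/2$ and $1\le q\le\infty$,
$$c\,(n\log n)^{-1/2-s/d}\le E_n^*(s,2,q)\le C\,n^{-1/2-s/d}(\log n)^C .$$

(iv) For $s>1/2$, the ratio $E_n(s,2,q)/E_n^*(s,2,q)$ is at most $C(\log n)^C$ if $q\le2d$. It equals $n^{1/(2d)-1/q+o(1)}$ if $q>2d$.
\label{th:main}
\end{theorem}

\bop (i) For $n$ below a threshold depending on $d$, take $\nu=0$ and use (\ref{eq:basic}). For larger $n$, we treat the positive and negative parts of $w$ separately, with at most $n/2$ nodes each. So assume $0\le w\le1$. Put
$$r=\lceil\log n\rceil,\qquad m=h^{-d}=n/(C_0r^{d+1}),$$
with $C_0=C_0(d)$ so large that the random rule has at most $n/2$ nodes. Take the realization from Proposition \ref{pr:band}. It does not depend on $s$, $p$ or $q$.

Let $\|\sigma\|_{s,p}\le1$ and write $\sigma=\sum_\lambda\sigma_\lambda$ as in (\ref{eq:decomp}). The series converges in $L^q$, so $\|\Delta\sigma\|_q\le\sum_\lambda\|\Delta\sigma_\lambda\|_q$. We split the sum into three ranges.

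For $\lambda\le m^{1/d}=1/h$, use Lemma \ref{lm:fixed}(i) and $\|\sigma_\lambda\|_\infty\le C\lambda$. These terms add up to at most $Cn3^r/r!$, which decays faster than any power of $n$.

For $m^{1/d}<\lambda\le m$, there are $O(\log n)$ terms. By (\ref{eq:band}), each is at most
$$C(\log n)^Cm^{-1/2}\lambda^{\kappa-s}\le C(\log n)^Cm^{-\alpha}.$$

For $\lambda>m$, (\ref{eq:band}) bounds the sum by
$$Cm^{-1/2+\kappa-s}\sum_{\lambda>m}(\log4m\lambda)^C(\lambda/m)^{(1/p-1/q)_+-s}\le C'(\log n)^{C}m^{-\alpha},$$
where $\lambda$ is dyadic and admissibility makes the series converge. Since $m\ge cn/(\log n)^{d+1}$, part (i) follows.

(ii) The upper bound is (i). By Lemmas \ref{lm:matrix}(ii) and \ref{lm:hard}(i),
$$E_n\ge c\,n^{-1/2-(s-\kappa)} .$$
By Lemmas \ref{lm:matrix}(ii) and \ref{lm:hard}(ii),
$$E_n\ge c\,(n\log n)^{-1/2-(s-\kappa)/d}.$$
Use the first bound when $s\le\kappa$ and the second when $s>\kappa$.

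(iii) Fix $\sigma$ with $\|\sigma\|_{s,2}\le1$, and use the random rule with the same parameters as in (i). The terms with $\lambda\le m^{1/d}$ are again negligible. For the others, Lemma \ref{lm:fixed}(ii) and $\|\sigma_\lambda\|_\infty\le C\lambda^{1/2-s}$ give
$$\bE\|\Delta\sigma_\lambda\|_\infty\le C(\log4m\lambda)^C\big(m^{-1/2}\lambda^{-s}+m^{-1}\lambda^{1/2-s}\big).$$
The sum over dyadic $\lambda>m^{1/d}$ is at most $C(\log n)^Cm^{-1/2-s/d}$, which proves the upper bound.

For the lower bound, take $w$, $\phi$ and $\lambda$ from Lemma \ref{lm:hard}(ii), and let $\sigma(t)=\phi(\lambda t)$. By Lemma \ref{lm:matrix}(i), every $\nu\in\cR_n$ satisfies
$$\|T_w\sigma-T_\nu\sigma\|_q\ge c\lambda^{-d/2-s}\|\sigma\|_{s,2}.$$

(iv) Here $\kappa=(1/2-d/q)_+<s$, so $\alpha=1/2+s/d-(1/(2d)-1/q)_+$. Compare (ii) with (iii). \eop

Here are two examples. For H\"older activations in sup-norm ($p=q=\infty$), the exponent is $s$ when $s\le1/2$ and $1/2+(s-1/2)/d$ when $s\ge1/2$. For $2\le p=q\le2d$ it is $1/2+s/d$ for every $s>0$, which is the exponent obtained in \cite{sx} for a single activation.

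\section{Application: A Jackson inequality}

In $L^2$ the logarithms can be removed by fixing $r$ and using Lemma \ref{lm:angle}(iii).

\begin{theorem}
Let $r\ge1$. There are $C$ and $n_0$, depending only on $d$ and $r$, with the following property. For $|w|\le1$ and $n\ge n_0$, some $\nu\in\cR_n$ with $\|\nu\|\le\|w\|_1$ satisfies
$$\|T_w\sigma-T_\nu\sigma\|_2\le C\,n^{-1/2}\,\omega_r(\sigma,n^{-1/d})_2\qquad\mbox{for all }\sigma\in L^2(I).$$
\label{th:jackson}
\end{theorem}

\bop As before, assume $w\ge0$, and use the random rule with $m$ comparable to $n$. We consider two families of operators $X_j$ from $L^2(I)$ to $L^2(\Omega,\rho)$. The first is $X_j=T_{\eta_j}$. The second is given by $X_jf=h^{-r}T_{\eta_j}\sigma$, where $\sigma^{(r)}=f$; this is well defined because $\eta_j$ annihilates polynomials of degree less than $r$. In both cases,
\begin{equation}
|X_jf|\le C\,T_{\theta_j}A|f|\quad\mbox{pointwise},
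\label{eq:dom}
\end{equation}
where $A$ is a positivity-preserving contraction of $L^2(I)$. In the first case $A$ is the identity. In the second, $A$ extends a function by zero and averages it over intervals of radius $3h$. To check (\ref{eq:dom}) in that case, use Taylor's formula at $\ell_{y'}(x)$ with integral remainder, and then average over $y'$ with respect to $\theta_j$.

Pointwise domination passes to adjoints and products. So $\|X_j\|\le C/m$, and Theorem \ref{th:simon} gives
$$\|X_i^*X_j\|_{\cS_4}\le C\iint\|\Phi(y)^*\Phi(y')\|_{\cS_4}\,d\theta_i(y)\,d\theta_j(y').$$
By Cauchy--Schwarz, independence, (\ref{eq:rule}) and Lemma \ref{lm:angle}(iii), we have $\sum_{i<j}\bE\|X_i^*X_j\|_{\cS_4}^2\le Cm^{-2}$. Lemma \ref{lm:chaos} with $k=2$ now gives
$$\bE\Big\|\sum_jX_j\Big\|^2\le\sum_j\bE\|X_j\|^2+2\,\bE\Big\|\sum_{i<j}X_i^*X_j\Big\|_{\cS_4}\le C/m .$$
Adding the estimates for the two families, we find one realization with
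$$\|\Delta\sigma\|_2\le Cm^{-1/2}\|\sigma\|_2,\qquad\|\Delta g\|_2\le Cm^{-1/2}h^r\|g^{(r)}\|_2$$
for all $\sigma\in L^2(I)$ and $g\in W^r_2(I)$. Write $\sigma=(\sigma-g)+g$ and apply (\ref{eq:K}). \eop

The truncated power $t_+^k$, $0\le k<r$, has modulus $O(h^{k+1/2})$ at scale $h$. So the same nodes and coefficients give the rate $n^{-1/2-(2k+1)/(2d)}$ of \cite{sx} for the Heaviside function, the rectifier, and its powers below $r$. They also give $n^{-1/2-1/(2d)}$ uniformly over all monotone sigmoids with values in $[0,1]$, however steep.

\section{Variational norms and Bochner norms}

We now drop all smoothness and work in $\cX_q$. For $y\ne y'$, the functions $\ell_y$ and $\ell_{y'}$ differ almost everywhere. By dominated convergence, for every $f\in L^1(\Omega,\rho)$,
\begin{equation}
\lim_{R\to\infty}\frac1R\int_0^R\int_\Omega f\exp\big(i\zeta(\ell_y-\ell_{y'})\big)\,d\rho\,d\zeta=0 .
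\label{eq:mean}
\end{equation}
Taking $f=1$ shows that, for some $\zeta$, the function $\exp(i\zeta\ell_y)-\exp(i\zeta\ell_{y'})$ has $L^2$-norm at least $1$. It is bounded by $2$, so its $L^1$-norm is at least $1/2$. Testing on $\cos\zeta t$ and $\sin\zeta t$ gives $\|\Phi(y)-\Phi(y')\|_{\cX_q}\ge1/16$.

Thus $w\Phi$ is not almost separably valued unless $w=0$, and it has no Bochner integral in $\cX_q$. For $1<q<\infty$ the variational bound holds nevertheless, because the products $\Phi(y)^*\Phi(y')$ are Bochner integrable.

\begin{theorem}
Let $w\in L^1(Y,\mu)$.

(i) If $w$ is bounded, then
$$\lim_{n\to\infty}\sqrt n\ \dist_{\cX_2}(T_w,\spn_nG)=\beta(w):=\sup_{\|\sigma\|_2\le1}\int_Y|w(y)|\,\|\Phi(y)\sigma\|_2\,d\mu(y).$$

(ii) If $1<q<\infty$, then $\|T_w\|_{G,\cX_q}=\|w\|_1$.

(iii) If $q=1$ or $q=\infty$, then $\dist_{\cX_q}(T_w,\spn\,G)=\|T_w\|_{\cX_q}$.
\label{th:op}
\end{theorem}

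\bop (i) Let $\tau$ be a probability density with respect to $\mu$, bounded above and away from zero. Put $\mu'=\tau\mu$ and $u=w/\tau$. We first construct rules $\nu_n\in\cR_n$ with $\limsup\|\nu_n\|\le\|w\|_1$ and
\begin{equation}
\limsup_{n}\ n\|T_{\nu_n}-T_w\|^2\le V(\tau):=\max_{t\in I}\int_Y\frac{w^2}{\tau}\,\varpi(t-b)\,d\mu .
\label{eq:V}
\end{equation}

Start with an $h$-partition for $h=n^{-1/(2d)}$. From each cell cut as many sets of $\mu'$-measure $1/n$ as possible, and divide the union of the remainders in the same way. This gives $n$ sets $Y_j$ of measure $1/n$, all but $O(\sqrt n)$ of which have diameter at most $2h$. Choose independent points $y_j$ with laws $n\mu'|_{Y_j}$, and let $\nu_n=n^{-1}\sum_ju(y_j)\delta_{y_j}$. Put
$$\Psi_j=u(y_j)\Phi(y_j),\qquad\bar\Psi_j=nT_{w\mu|_{Y_j}},\qquad D_j=\Psi_j-\bar\Psi_j .$$
Then $T_{\nu_n}-T_w=n^{-1}\sum_jD_j$, and
$$D_j^*D_j\le\Psi_j^*\Psi_j-\bar\Psi_j^*D_j-D_j^*\bar\Psi_j$$
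as quadratic forms. Consequently,
$$n\|T_{\nu_n}-T_w\|^2\le\Big\|\frac1n\sum_j\Psi_j^*\Psi_j\Big\|+2\Big\|\frac1n\sum_j\bar\Psi_j^*D_j\Big\|+2\Big\|\frac1n\sum_{i<j}D_i^*D_j\Big\| .$$

The first operator on the right is multiplication by $n^{-1}\sum_ju(y_j)^2\varpi(t-b_j)$. These functions of $t$ are equicontinuous. Their mean is the integral in (\ref{eq:V}) and their variance is $O(1/n)$. So the first term tends to $V(\tau)$ in probability. Similarly, $n^{-1}\sum_j|u(y_j)|\to\|w\|_1$ in probability.

By Lemma \ref{lm:angle}(iii), the function $H(y,y')=u(y)u(y')\Phi(y)^*\Phi(y')$ is in $L^2(\mu'\times\mu';\cS_4)$. The operator $\bar\Psi_j^*D_j$ is $n\int_{Y_j}H(y,y_j)\,d\mu'(y)$ minus its mean. Hence Lemma \ref{lm:chaos} gives
$$\bE\Big\|\frac1n\sum_j\bar\Psi_j^*D_j\Big\|_{\cS_4}^2\le C\int_{\bigcup_jY_j\times Y_j}\|H\|_{\cS_4}^2\,d(\mu'\times\mu').$$
This tends to zero, because the domain of integration has measure $1/n$.

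Let $\Pi_n$ be averaging over the sets $Y_j$, and let $H_n$ be obtained from $H$ by applying $1-\Pi_n$ in each variable. Then $D_i^*D_j=H_n(y_i,y_j)$ for $i\ne j$, and Lemma \ref{lm:chaos} gives
$$\bE\Big\|\frac1n\sum_{i<j}D_i^*D_j\Big\|_{\cS_4}^2\le C\|H_n\|^2_{L^2(\mu'\times\mu';\cS_4)} .$$
This also tends to zero: the maps $H\mapsto H_n$ have norm at most $4$ and tend to zero on continuous functions, which are dense. Suitable realizations of $\nu_n$ therefore have both required properties.

We next optimize over $\tau$. For a probability measure $\gamma$ on $I$, put
$$f_\gamma(e,b)=|w(e,b)|\Big(\int\varpi(t-b)\,d\gamma(t)\Big)^{1/2}.$$
If $d\gamma=\sigma^2dt$, then $f_\gamma(y)=|w(y)|\,\|\Phi(y)\sigma\|_2$. Such measures are weak$^*$ dense, so $\|f_\gamma\|_1\le\beta(w)$ for every $\gamma$. The integral $\int f_\gamma^2\tau^{-1}d\mu$ is convex in $\tau$, and affine and continuous in $\gamma$. By Theorem \ref{th:fan},
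$$\inf_\tau V(\tau)=\max_\gamma\inf_\tau\int f_\gamma^2\,\tau^{-1}\,d\mu\le\beta(w)^2 .$$
For the last step, take $\tau$ proportional to $f_\gamma+\varepsilon$ and let $\varepsilon\to0$. So the upper limit in (i) is at most $\beta(w)$.

For the lower limit, let $\nu=\sum_{j=1}^nc_j\delta_{y_j}$ have distinct nodes, and let $\|\sigma\|_2\le1$. Complexification does not change norms of operators between Hilbert spaces, so we may test on $\sigma_\zeta(t)=\exp(i\zeta t)\sigma(t)$. These functions tend weakly to zero as $\zeta\to\infty$. The operator $T_w$ has a bounded kernel and is therefore compact, so $T_w\sigma_\zeta\to0$. Averaging $\|T_\nu\sigma_\zeta\|_2^2$ in $\zeta$ and using (\ref{eq:mean}), we obtain
\begin{equation}
\|T_w-T_\nu\|^2\ge\sum_jc_j^2\|\Phi(y_j)\sigma\|_2^2\ge\frac1n\Big(\int\|\Phi(y)\sigma\|_2\,d|\nu|(y)\Big)^2 .
\label{eq:low}
\end{equation}
Choose $\nu_n\in\cR_n$ whose errors are within $1/n$ of the infimum. These errors are $O(n^{-1/2})$, so (\ref{eq:low}) with $\sigma\equiv1/2$ shows that $\|\nu_n\|$ is bounded. Now apply Lemma \ref{lm:unique} to the continuous function $y\mapsto\|\Phi(y)\sigma\|_2$ in (\ref{eq:low}), and take the supremum over $\sigma$. This proves (i).

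(ii) For bounded $w$, the operators $T_{\nu_n}$ in (\ref{eq:V}) converge to $T_w$ in $\cX_2$. They are bounded in $\cX_1$ and $\cX_\infty$ by (\ref{eq:basic}), so they converge in $\cX_q$ by interpolation. Thus $\|T_w\|_{G,\cX_q}\le\|w\|_1$. Truncation and (\ref{eq:basic}) extend this to all $w\in L^1(\mu)$. The reverse inequality is Lemma \ref{lm:unique} with $f=1$.

(iii) Translation is continuous in $L^1$. Hence $x\mapsto K_w(x,\cdot)$ is continuous into $L^1(I)$, and $t\mapsto K_w(\cdot,t)$ is continuous into $L^1(\Omega,\rho)$. Let $\nu$ be a rule with nodes $y_j$.

For $q=\infty$, fix $x\in\Omega$. Let $\sigma$ be zero within $\varepsilon$ of the points $\ell_{y_j}(x)$ and equal to $\sgn K_w(x,\cdot)$ elsewhere. Then $T_\nu\sigma$ vanishes near $x$, while $T_w\sigma$ is continuous. Letting $\varepsilon\to0$ gives $\|T_w-T_\nu\|\ge\|K_w(x,\cdot)\|_1$.

For $q=1$, let $\sigma$ be the $L^1$-normalized characteristic function of an interval shrinking to $t$. Then $T_w\sigma\to K_w(\cdot,t)$ in $L^1$, while $T_\nu\sigma$ is supported on a set whose measure tends to zero. So $\|T_w-T_\nu\|\ge\|K_w(\cdot,t)\|_1$.

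In each case the supremum of the lower bounds is at least $\|T_w\|$, and the rule $\nu=0$ gives equality. \eop

The constant activation shows that $\beta(w)\ge\|w\|_1/2$. So in $\cX_2$ the Maurey--Jones--Barron order $n^{-1/2}$ is exact for every nonzero bounded weight, however smooth. For each fixed activation, by contrast, Theorem \ref{th:jackson} gives an error $o(n^{-1/2})$.

\section{Some concluding remarks}

The threshold $2d$ has a geometric interpretation, which the proofs do not use. At frequency $\lambda$, activations have about $\lambda$ degrees of freedom and network outputs have about $\lambda^d$. For $2<q<\infty$, the largest nearly Euclidean subspaces of $\ell_q^N$ have dimension of order $N^{2/q}$ \cite{bdgjn}. With $N=\lambda^d$, there is room for dimension $\lambda$ just when $q\le2d$.

Three matters are not settled here. We have not found the best powers of the logarithm in the Main Theorem. Our rates assume a bounded weight, and the worst case over the unit ball of $L^1(\mu)$ may differ. Finally, the rate in $\cX_q$, with no smoothness, is determined only in part. For $w=1$, the lower bound of section 5 applies with $s=0$, and interpolation in (\ref{eq:V}) gives an upper bound:
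$$c\,n^{-\min\{1-1/q,\ 1/2,\ d/q\}}\le\dist_{\cX_q}(T_\mu,\spn_nG)\le C\,n^{-\min\{1-1/q,\ 1/q\}} .$$
The two sides agree for $q\le2$ and for $q=\infty$. For $2<q<\infty$, the Main Theorem shows that an arbitrarily small amount of smoothness suffices to reach the exponent on the left. We do not know whether that smoothness is needed.

\section{Appendix I: Some function space background}

For the following standard facts see, e.g., \cite{dl}. Let $\omega_k(\sigma,t)_p$ be the $k$-th modulus of smoothness in $L^p(I)$. For $s>0$ and $k=\lfloor s\rfloor+1$, the space $B^s_{p,\infty}(I)$ has norm
$$\|\sigma\|_{s,p}=\|\sigma\|_p+\sup_{t>0}t^{-s}\omega_k(\sigma,t)_p .$$
For $0<h\le1$, with $C$ depending on $r$,
\begin{equation}
\inf_{g\in W_2^r(I)}\big(\|\sigma-g\|_2+h^r\|g^{(r)}\|_2\big)\le C\,\omega_r(\sigma,h)_2 .
\label{eq:K}
\end{equation}
Also, $\omega_r(\sigma,Kh)_2\le(K+1)^r\omega_r(\sigma,h)_2$.

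For $\sigma\in\cT_\lambda$ and $p\le q$, the inequalities of Bernstein and Nikol'skii state that $\|\sigma'\|_p\le\lambda\|\sigma\|_p$ and $\|\sigma\|_q\le C\lambda^{1/p-1/q}\|\sigma\|_p$. The de la Vall\'ee Poussin kernel $v_\lambda\in\cT_{2\lambda}$ satisfies $\|v_\lambda\|_1\le C$, $\|v_\lambda\|_\infty\le C\lambda$, and $v_\lambda*\sigma=\sigma$ for $\sigma\in\cT_\lambda$.

A function in $B^s_{p,\infty}(I)$ has a $2\pi$-periodic extension of comparable norm. Jackson's theorem then gives a decomposition on $I$,
\begin{equation}
\sigma=\sum_{\lambda=1,2,4,\ldots}\sigma_\lambda,\qquad\sigma_\lambda\in\cT_\lambda,\qquad\|\sigma_\lambda\|_{L^p(\bT)}\le C\lambda^{-s}\|\sigma\|_{s,p}.
\label{eq:decomp}
\end{equation}
By Nikol'skii's inequality, the series converges in $L^q$ when $s>(1/p-1/q)_+$.

The summands of $\sigma_z$ in section 5 have nonoverlapping supports. Estimating $\sigma_z$ and $\sigma_z^{(k)}$ in $L^p$ gives $\omega_k(\sigma_z,t)_p\le C\min\{1,\lambda t\}^k\lambda^{-1/p}\|z\|_p$, and therefore
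\begin{equation}
\|\sigma_z\|_{s,p}\le C\lambda^{s-1/p}\|z\|_p .
\label{eq:bumps}
\end{equation}

\section{Appendix II: Theorems quoted}

The $\cS_a$-norm of a compact operator between Hilbert spaces is the $\ell^a$-norm of its singular values.

\begin{theorem}[Ball, Carlen and Lieb \cite{bcl}]
For $2\le a<\infty$ and $A,B\in\cS_a$,
$$\|A+B\|_{\cS_a}^2+\|A-B\|_{\cS_a}^2\le2\|A\|_{\cS_a}^2+2(a-1)\|B\|_{\cS_a}^2 .$$
\label{th:bcl}
\end{theorem}

\begin{theorem}[see \cite{sim}, Chapter 2]
Let $A,B$ be operators on $L^2(I)$ with $|Af|\le B|f|$ almost everywhere for all $f$. If $B\in\cS_4$, then $A\in\cS_4$ and $\|A\|_{\cS_4}\le\|B\|_{\cS_4}$.
\label{th:simon}
\end{theorem}

\begin{theorem}[Choquet; see \cite{ph}]
Each point of a metrizable compact convex set in a locally convex space is the barycenter of a probability measure carried by the extreme points.
\label{th:choquet}
\end{theorem}

\begin{theorem}[Bernstein, Talagrand; see \cite{blm}]
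The following hold with absolute constants.

(i) Suppose each of $S_1,\ldots,S_N$ is a sum of independent mean-zero variables bounded by $B$, and has variance at most $V$. Then
$$\bE\max_i|S_i|\le C\big(\sqrt{V\log2N}+B\log2N\big).$$

(ii) Let $F:\bR^N\to\bR$ be convex and $L$-Lipschitz, and let $\epsilon$ be a vector of independent random signs. Then $|F(\epsilon)-\bE F(\epsilon)|\ge t$ with probability at most $C\exp(-ct^2/L^2)$.
\label{th:conc}
\end{theorem}

\begin{theorem}[Warren; see \cite{gj}]
A list of $N$ real polynomials of degree at most $D$ in $k\le N$ variables takes at most $(8eDN/k)^k$ sign patterns in $\{-1,0,1\}^N$, where $e$ is Euler's number.
\label{th:warren}
\end{theorem}

\begin{theorem}[Fan \cite{fa}]
Let $D$ be convex, and let $\Gamma$ be compact and convex in a locally convex space. If $f:D\times\Gamma\to\bR$ is convex in the first variable, and concave and continuous in the second, then $\inf_D\max_\Gamma f=\max_\Gamma\inf_Df$.
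\label{th:fan}
\end{theorem}

\end{document}
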